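# Calibration of Posterior Model Probabilities in High-Dimensional Settings: A Sharp Threshold for Nearly Orthogonal Designs

Claude

*Autonomous unpublished manuscript*

Consistency theorems justify a posterior model probability only when it tends to 1. We ask when a reported probability such as 0.7 is also the frequency with which the selected model is exactly right. Consider Gaussian linear regression with a nearly orthogonal design, at most $\bar s=p^\alpha$ nonzero coefficients, and standardized effects of size at least $a$. The positions and signs of the effects are random, or fixed if the design is orthogonal or iid Gaussian. We show that the answer changes, to first order, at

$$a=\sqrt{2\log p}+\tfrac12\sqrt{2\log \bar s},$$

which is below the threshold $\sqrt{2\log p}+\sqrt{2\log\bar s}$ for consistent selection.

Above this value, a hierarchical nonlocal prior gives calibrated probabilities, uniformly over nonrandom effect sizes that obey a bound on their spread, and $p$ may greatly exceed $n$. Highest posterior probability sets of models have exact asymptotic coverage when an oracle would make at most a small power of $p$ errors. Below this value, every procedure whose reported confidence is uniformly asymptotically unbiased must fail, with probability tending to 1, at some parameters where our posterior mode is consistent.

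For correlated designs with bounded condition number and $p/n$ bounded below 1, an empirical Bayes version is calibrated above the same threshold, with effects measured in least squares standard errors.

KEY WORDS: Credible set of models; Dirichlet process; Exact support recovery; Extrapolation; Nonlocal prior; Phase transition.

## 1. INTRODUCTION

We determine how large the effects in a sparse, nearly orthogonal linear model must be for posterior model probabilities to have a frequency interpretation. The question comes from Johnson and Rossell (2012; JR12). They proved that suitable nonlocal priors give the true model posterior probability tending to 1 when $p\le n$ and the design is well conditioned. On the evidence of simulations, they also claimed that the posterior probability of the selected model estimates the sampling probability that it is correct. This second property is the one needed to interpret a reported probability, and it goes beyond consistency whenever selection can fail.

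Later work extended consistency to $p\gg n$ (Narisetty and He 2014; Castillo, Schmidt-Hieber, and van der Vaart 2015; Shin, Bhattacharya, and Johnson 2018). Sparse Bernstein–von Mises theorems obtain coverage once the posterior has settled on the true model (e.g., Li and Lu 2026). Closest to our question, Rossell (2022) bounded the probability of a wrong selection by twice the expected posterior mass of the wrong models. That inequality does not calibrate probabilities strictly between 0 and 1.

For normal means, Butucea et al. (2018) located the threshold for exact recovery. Abraham, Castillo, and Roquain (2024) and Ignatiadis and Kankanala (2026) gave fixed-parameter guarantees for empirical Bayes and Dirichlet process posteriors, for error rates averaged over coordinates. The probability of an entire model is more delicate, because one overlooked coefficient among $p^\alpha$ makes the model wrong. We know of no earlier theorem that calibrates this probability for nonrandom effect sizes when it has a nondegenerate limit in high dimensions.

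We consider the model

$$Y\sim N(X\beta,\sigma^2I_n),\tag{1}$$

where the $p$ columns of $X$ have length $\sqrt n$. Write $U=X/\sqrt n$ and $\theta=\sqrt n\,\beta/\sigma$, so that $Y/\sigma=U\theta+\xi$ with $\xi$ standard normal. The true model is $\mathbf t=\{j:\theta_j\ne0\}$, its members are called active, and $s=|\mathbf t|$. Put

$$\ell=\sqrt{2\log p},\qquad \bar s=p^\alpha,\qquad a=(1+\rho)\ell,$$

and define

$$\Theta(\alpha,\rho)=\{\theta:\ s\le\bar s,\ \ |\theta_j|\ge a\text{ for all }j\in\mathbf t\}.\tag{2}$$

In an orthogonal design, the threshold for consistent selection over this class is $\rho=\sqrt\alpha$. The threshold for calibration turns out to be $\rho=\sqrt\alpha/2$.

Our prior excludes small effects and learns the distribution of the others. Let $H$ have density $(1+b-a)^{-2}$ on $[a,\infty)$. Draw independently

$$m\sim \mathrm{Uniform}(0,\bar s),\qquad G\sim\mathrm{DP}(H),\qquad\text{and set }\ \nu=mG+H,\tag{3}$$

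where the Dirichlet process has concentration parameter 1. Given $\nu$, the $\theta_j$ are independent. Each is 0 with probability $1-(m+1)/p$, and otherwise has a random sign and a magnitude drawn from $\nu/(m+1)$. The variance $\sigma^2$ has an independent inverse gamma prior with fixed parameters.

Section 2 states the calibration theorem and its converse. Section 3 gives a version based on linear programming that applies to correlated designs. Section 4 discusses the scope of the results. All proofs appear in the Supplementary Material that follows it.

## 2. MAIN RESULTS

Fix $\varepsilon\in(0,1/4)$, which may be arbitrarily small, and $\alpha\in[\varepsilon,1-2\varepsilon]$. Put $\delta=p^{-\varepsilon}$. Limits are taken as $p\to\infty$, with the true $\sigma$ fixed.

**Condition A.** We have $\bar s\delta^{-2}\le n\le p^{1/\varepsilon}$, and $\|U_{\mathbf k}^\top U_{\mathbf k}-I\|\le\delta$ in operator norm for every set $\mathbf k$ of at most $5\bar s$ columns.

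Let $\bar P_\theta$ denote sampling from (1) after the entries of $\theta$ have been permuted uniformly at random and given independent random signs. The number and sizes of the effects are not random.

For a symmetric procedure such as our posterior, this randomization can be dropped if the design is orthogonal. It can also be dropped if the design is drawn with iid normal entries, with the columns then rescaled. The latter design satisfies Condition A with probability tending to 1 when $p^{\alpha+3\varepsilon}\le n\le p^{1/\varepsilon}$, so $p\gg n$ is allowed.

Let $\phi$ be the standard normal density. For a finite measure $\nu$ on $(0,\infty)$, define

$$f_\nu(y)=\int\{\phi(y-b)+\phi(y+b)\}\,\nu(db),\qquad y\ge0.\tag{4}$$

Let $\nu_\theta$ put unit mass at $|\theta_j|$ for each $j\in\mathbf t$. Write $f=f_{\nu_\theta}$, $f_0=2(p-s)\phi$, and

$$\lambda(\theta)=\int_0^\infty\min(f,f_0).\tag{5}$$

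This is the expected number of errors made by an oracle that observes $z=\theta+U^\top\xi$ and thresholds the $|z_j|$ at the best level for $\nu_\theta$.

Given a data-dependent distribution $Q$ on models, rank the models by decreasing probability, breaking ties at random. Let $\hat{\mathbf t}$ be the first model and put $\hat q=Q(\hat{\mathbf t})$. With $V$ an independent uniform variable, the randomized highest probability set of level $x$ is

$$\mathcal C_x=\Big\{\mathbf k:\ \sum_{\mathbf j\text{ before }\mathbf k}Q(\mathbf j)+VQ(\mathbf k)\le x\Big\}.$$

**Theorem 1.** There is a $\kappa>0$, depending only on $\varepsilon$, with the following property. Suppose that Condition A holds and that $\sqrt\alpha/2+\varepsilon\le\rho\le1$. Let $Q$ be the posterior distribution on models under the prior (3). Consider those $\theta\in\Theta(\alpha,\rho)$ whose nonzero magnitudes are at most $p^{1/\varepsilon}$ and lie in a union of at most $p^\kappa$ unit intervals. Uniformly over such $\theta$, the following hold under $\bar P_\theta$.

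(a) For every continuous $h$ on $[0,1]$,
$$E\big[\big(1\{\hat{\mathbf t}=\mathbf t\}-\hat q\big)\,h(\hat q)\big]\to0 .$$

(b) $P(\hat{\mathbf t}=\mathbf t)-e^{-\lambda(\theta)}\to0$.

(c) If also $\lambda(\theta)\le p^\kappa$, then $P(\mathbf t\in\mathcal C_x)\to x$ for every $x\in(0,1)$.

Part (a) is the property asserted in JR12: among datasets for which the reported probability is near $q$, the selected model is right in a fraction near $q$.

Part (c) reaches beyond the boundary of consistent selection. Thresholding at $\ell$ shows that $\lambda(\theta)\le1+p^{\alpha-\rho^2}$, so its extra hypothesis is automatic when $\rho^2>\alpha-\kappa$. This includes an interval of values $\rho<\sqrt\alpha$, at which even the oracle can make polynomially many errors.

The restriction on the spread of the magnitudes holds if they are all at most $p^\kappa$. It also holds if they take at most $p^\kappa$ distinct values, none exceeding $p^{1/\varepsilon}$.

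The next theorem shows that the factor $1/2$ cannot be reduced. It applies to every method, Bayesian or not, and it uses only the case $h=1$ of (a).

**Theorem 2.** Suppose that Condition A holds, that $\sigma$ is known, and that $0\le\rho<\sqrt\alpha/2$. Let $\hat{\mathbf t}$ be any estimator of the model and $\hat q\in[0,1]$ any statistic. Assume that

$$\bar E_\theta\,\hat q-\bar P_\theta(\hat{\mathbf t}=\mathbf t)\to0$$

uniformly over those $\theta\in\Theta(\alpha,\rho)$ that have at most two distinct nonzero magnitudes, both at most $2\ell$. Then for every $\lambda_0\in[0,\infty)$ there is a sequence of vectors $\theta$ with $s\le\bar s$, whose nonzero entries have a common magnitude $(1+\sqrt\alpha+o(1))\ell$, such that

$$\lambda(\theta)\to\lambda_0\qquad\text{and}\qquad \bar P_\theta(\hat{\mathbf t}=\mathbf t)\to0 .$$

At these same vectors, the posterior mode of Theorem 1, with its gap set by $\rho=\sqrt\alpha/2+\varepsilon$, is correct with probability tending to $e^{-\lambda_0}$. For $\lambda_0=0$ it is consistent. A converse must involve accuracy in this way, because a method that is always wrong and always reports 0 is calibrated.

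The source of the factor $1/2$ can be described heuristically. Measure a score by $u=\ell(|z_j|-\ell)$. A group of effects of size $(1+\gamma)\ell$ that contributes about one missed variable produces scores with intensity about $e^{\gamma u}$, and sparsity forces $\gamma\le\sqrt\alpha$. The missed variables lie at $u<0$, where they are hidden among the inactive ones. Their expected number must therefore be extrapolated from $u>0$. There the counting noise can be as large as the square root of $e^{\sqrt\alpha\,u}$. A group rises above this noise when $\gamma>\sqrt\alpha/2$, and otherwise it changes the probability of a correct selection without being reliably visible.

## 3. COMPUTATIONAL STRATEGIES

The extrapolation can also be carried out directly, without sampling models. Put $y_k=\ell+k/\ell$ and

$$w_k(y)=\big(1-\ell|y-y_k|\big)_+\exp\big\{[(y-\ell)^2-(y_k-\ell)^2]/2\big\}.$$

Define weighted counts, their expected values, and a tolerance by

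$$N_k(z)=\sum_jw_k(|z_j|),\qquad S_k(\nu)=\int w_kf_\nu,\qquad \Delta(x)=1+\sqrt x+\delta x .$$

With $|\nu|$ denoting total mass, define the inclusion odds

$$O_\nu(y)=\frac{f_\nu(y)}{2(p-|\nu|)\phi(y)}=\frac1{p-|\nu|}\int\cosh(by)e^{-b^2/2}\,\nu(db).\tag{6}$$

The procedure has three steps.

1. Compute the vector $z'$ of least squares $t$ statistics in the full model.
2. Consider the measures $\nu$ for which $\nu-H$ is nonnegative, has mass at most $\bar s$, and is supported on $\{a+i/p:i=0,1,\dots\}\cap[a,6\ell]$. Among them, choose $\hat\nu$ to minimize
$$\max_{3\le k\le\ell^2+1}\frac{|N_k(z')-S_k(\nu)|}{\Delta(N_k(z'))}.$$
This is a linear program.
3. Let $Q$ include the variables independently, with odds $O_{\hat\nu}(|z'_j|)$.

The resulting probabilities are calibrated under design conditions of the kind used in JR12, for every fixed placement of the effects and with no bound on their spread.

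**Theorem 3.** Suppose that $p\le(1-\varepsilon)n$, that $X^\top X$ has condition number at most $1/\varepsilon$, and that $\sqrt\alpha/2+\varepsilon\le\rho\le1$. Redefine $\theta_j=\beta_j/\{\sigma[(X^\top X)^{-1}]_{jj}^{1/2}\}$. Then the distribution $Q$ of Step 3 satisfies (a), (b), and (c) of Theorem 1 under sampling from (1) with $\beta$ fixed, uniformly over all $\theta\in\Theta(\alpha,\rho)$.

## 4. DISCUSSION

In a nearly orthogonal design, a single effect stands out from the noise above $\sqrt{2\log p}$. All $\bar s$ effects stand out together above $\sqrt{2\log p}+\sqrt{2\log\bar s}$. The probability of having found exactly the right ones can be assessed from the midpoint of these two levels onward. The gap in a nonlocal prior thus has a use beyond penalizing complexity: if it is wide enough, the visible effects determine the expected number of invisible ones.

Several limitations remain.

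- The prior uses the bounds $\bar s$ and $a$, although it adapts to the actual number and sizes of the effects. We do not claim that the pMOM and piMOM priors of JR12 are calibrated.
- For correlated designs we calibrate an empirical Bayes distribution rather than the full posterior. The threshold is sharp over that class of designs, which contains the orthogonal ones, but need not be sharp for each member.
- The exponent $\kappa$ is small, and we do not determine the largest region in which (c) holds.
- The failure in Theorem 2 occurs at the boundary of exact recovery. The theorem does not exclude calibrated methods that give up there.

## SUPPLEMENTARY MATERIAL

### S.1 Conventions

It suffices to consider an arbitrary sequence of designs and parameters, and we may pass to subsequences. Except in Section S.5, we assume $\sqrt\alpha/2+\varepsilon\le\rho\le1$.

Put $K=p^\kappa$. We write $A\preceq B$ if $A\le K^CB$ for large $p$, where $C$ does not depend on $\kappa$. This notation absorbs all factors $p^{o(1)}$. Let $\tau=\varepsilon^3/32$, let $c$ be the constant in Lemma 1, and put $\zeta=\min(\tau,c)/100$. We choose $\kappa$ last, so small that powers of $K$ are negligible against the fixed powers of $p$ that appear below.

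Call $\nu$ *admissible* if it is supported on $[a,\infty)$ and $|\nu|\le\bar s+1$. For such $\nu$,

$$f_\nu(y)\le e^{6\ell|y-y'|}f_\nu(y')+p^{-8},\qquad y,y'\in[0,3\ell],\tag{S1}$$

$$f_\nu(y+x)\ge\tfrac12f_\nu(y)\,e^{x(a-y-x/2)},\qquad x,y\ge0.\tag{S2}$$

For (S1), the integrand in (4) has logarithmic derivative $b\tanh(by)-y$, and the values $b>6\ell$ contribute at most $p^{-8}$. For (S2), keep only the term $\phi(y+x-b)$.

By (S1), for $k\le\ell^2+3$ and $|y-y_k|\le3/\ell$, the numbers $\ell S_k(\nu)$ and $f_\nu(y)$ agree within a constant factor, up to an additive $O(p^{-8})$. By (6), $O_\nu$ is increasing.

Write $\bar z_j=\min(|z_j|,3\ell)$. We use two further elementary facts.

**(F1)** If $|x-y|\preceq\Delta(x)+\Delta(y)$, then $|x-y|\preceq\Delta(x)$.

**(F2)** Suppose that $|N_k(z)-S_k(\nu)|\preceq\Delta(S_k(\nu))$ for $1\le k\le\ell^2+3$, and that $\|\bar z'-\bar z\|_\infty\preceq\delta$. Then the same bound holds with $N_k(z')$ for $3\le k\le\ell^2+1$.

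To see (F2), note that $w_k$ is $O(\ell)$-Lipschitz. The number of $j$ with $\big||z_j|-y_k\big|\le2/\ell$ is at most $C\sum_{|i-k|\le2}N_i(z)\preceq1+S_k(\nu)$.

We say that $(\nu',z')$ *matches* $(\theta,z)$ if $\nu'$ is admissible, $\nu'\ge H$, $\|\bar z'-\bar z\|_\infty\preceq\delta$, and

$$|S_k(\nu')-S_k(\nu_\theta)|\preceq\Delta(S_k(\nu_\theta)),\qquad3\le k\le\ell^2+1.\tag{S3}$$

The implied constants are fixed in each application. We abbreviate $f_{\nu'}$ to $f'$. A prime never denotes a derivative.

### S.2 Extrapolation

The first lemma is where the factor $1/2$ enters. Extrapolating counts by polynomial weights is familiar from the unseen species problem (Good and Toulmin 1956; Orlitsky, Suresh, and Wu 2016).

We use the Bernstein–Walsh theorem (Ransford 1995, Theorem 6.3.1). Let $\mathcal K\subset\mathbb C$ be compact with connected complement, and let $\mathcal O$ be an open neighborhood of it. There are $C$ and $r<1$ such that every bounded holomorphic $g$ on $\mathcal O$ is within $Cr^d\sup_{\mathcal O}|g|$, on $\mathcal K$, of a polynomial of degree at most $d$. In the cited form the rate depends only on $\mathcal K$ and $\mathcal O$. Uniformity of $C$ then follows from the uniform boundedness principle.

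**Lemma 1.** There is a $c\in(0,1)$, depending only on $\varepsilon$, with the following property. If $f(\ell)\preceq1$ and an admissible $\nu'$ satisfies (S3), then $f'(\ell)\preceq1$ and

$$|f'(y)-f(y)|\preceq p^{-c}e^{6\ell|y-\ell|},\qquad|y-\ell|\le\ell/10 .$$

*Proof.* The first claim follows from (S3) with $k=3$. Write $b=(1+\gamma)\ell$ and $y=\ell+u/\ell$, so that

$$\phi(y-b)=\phi(\gamma\ell)\,e^{\gamma u}\,e^{-u^2/(2\ell^2)}.$$

For $y\in[0.9\ell,2\ell]$, the terms $\phi(y+b)$ and the values $\gamma>4$ contribute $O(p^{-2})$ to $f$ and $f'$. Let $\mu$ be the signed measure $\phi(\gamma\ell)(\nu'-\nu_\theta)(db)$, restricted to $\gamma\in[\rho,4]$. Its total variation is at most $f(\ell)+f'(\ell)\preceq1$.

Let $k_*=\lfloor\varepsilon\ell^2/4\rfloor$ and $3\le k\le k_*$. If $\gamma\ge\sqrt\alpha+2k/\ell^2$, then

$$\phi(\gamma\ell)e^{\gamma k}\le\exp\{-\tfrac12\gamma\ell^2(\gamma-2k/\ell^2)\}\le1/\bar s.$$

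Splitting the integral defining $f(y_k)$ at this value of $\gamma$ gives $S_k(\nu_\theta)\preceq e^{(\sqrt\alpha+\varepsilon/2)k}$. In particular $\delta S_k(\nu_\theta)^{1/2}\preceq1$, and so

$$\Delta(S_k(\nu_\theta))\preceq e^{(\sqrt\alpha/2+\varepsilon/4)k}.$$

Direct integration gives

$$\int w_k(y)\phi(y-b)\,dy=\ell^{-1}e^{-k^2/(2\ell^2)}\phi(\gamma\ell)e^{\gamma k}\psi(\gamma),\qquad\psi(\gamma)=\frac{2\cosh\gamma-2}{\gamma^2}.$$

Put $\gamma_*=(\sqrt\alpha+\varepsilon)/2$ and $v=e^{\gamma-\gamma_*}$. Since $k^2/(2\ell^2)\le\varepsilon k/8$, (S3) yields

$$\Big|\int v^k\psi(\gamma)\,d\mu\Big|\preceq1,\qquad3\le k\le k_* .\tag{S4}$$

Because $\rho\ge\sqrt\alpha/2+\varepsilon$, the variable $v$ lies in $[e^{\varepsilon/2},e^4]$, which is disjoint from the closed unit disk. Let $\mathcal K$ be the union of this interval and the disk. Define $g=0$ near the disk and $g(v)=v^{u-3}/\psi(\gamma_*+\log v)$ near the interval. On a neighborhood depending only on $\varepsilon$, this function is holomorphic and bounded by $Ce^{5|u|}$.

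Hence some polynomial $P$ of degree at most $k_*-3$ satisfies $|P-g|\le Cp^{-c}e^{5|u|}$ on $\mathcal K$. By Cauchy's estimate, every coefficient of $P$ obeys the same bound. Applying (S4) to the terms of $v^3P(v)$, we obtain

$$\Big|\int v^u\,d\mu\Big|\le\Big|\int v^3P\psi\,d\mu\Big|+\int v^3|g-P|\psi\,d|\mu|\preceq p^{-c}e^{5|u|}.$$

Finally, $e^{\gamma u}=e^{\gamma_*u}v^u$ and $\gamma_*\le1$. ∎

### S.3 A Calibrated Product Distribution

Throughout this section, assume that $\theta\in\Theta(\alpha,\rho)$, that $f(\ell)\preceq1$, and that $z\sim N(\theta,R)$. Here $R$ is a correlation matrix with $|R_{ij}|\le1-\varepsilon$ for $i\ne j$, and each row has $O(p^{2\tau})$ entries exceeding $p^{-\tau}$ in absolute value. All estimates are uniform in $\theta$, so they also hold after a random signed permutation.

Let $Z=[(1-\zeta)\ell,(1+\zeta)\ell]$. Within distance 1 of $Z$, (S1) and the formula for $f_0$ give

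$$f+f_0\preceq p^{12\zeta},\qquad f_0\ge p^{-3\zeta}.\tag{S5}$$

By (S2), the integral of $f$ below $Z$ is $\preceq p^{-2\varepsilon\zeta}$. The integral of $f_0$ above $Z$ is at most $p^{-2\zeta}$. Thus, with probability tending to 1, no active $|z_j|$ lies below $Z$ and no inactive one lies above it. Call this event $\Omega$.

Cut $Z$ into $\lceil p^{\tau/2}\rceil$ equal cells $I$, and put $F(I)=\int_If$ and $F_0(I)=\int_If_0$. Set $\pi_j=F(I)/\{F(I)+F_0(I)\}$ if $|z_j|\in I$. Set $\pi_j=0$ if $|z_j|$ is below $Z$, and $\pi_j=1$ if it is above. Let $Q^\circ$ include the variables independently with probabilities $\pi_j$.

**Lemma 2.** The joint law of the numbers of active and inactive scores in the cells is within $o(1)$, in total variation, of that of independent Poisson variables with means $F(I)$ and $F_0(I)$.

*Proof.* We use the coupling bound of Barbour, Holst, and Janson (1992, Chapter 10). Suppose that indicators $A_r$ have means $m_r$, and that for each $r$ they are coupled with indicators $A^{(r)}_{r'}$ having their conditional law given $A_r=1$. Then their joint law is within

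$$\sum_rm_r\Big(m_r+\sum_{r'\ne r}E|A^{(r)}_{r'}-A_{r'}|\Big)$$

of the product of the Poisson laws with means $m_r$.

Apply this to the indicators $1\{|z_j|\in I\}$. Indices with $|\theta_j|>4\ell$ contribute total mean $o(1)$ and may be discarded. To condition on $|z_j|\in I$, draw an independent $z_j^*$ from the conditional law and replace each $z_i$ by $z_i+R_{ij}(z_j^*-z_j)$.

Let $d_j\ge\varepsilon\ell/2$ be the distance from $|\theta_j|$ to $Z$. Then

$$P_j:=P(|z_j|\in Z)\le2e^{-d_j^2/2}\le2p^{-4\tau},\qquad\sum_je^{-d_j^2/2}\preceq p^{12\zeta},$$

the last bound following from (S5). With $d=\min(d_i,d_j)$, a Gaussian tail bound for the sum and difference of the two errors gives

$$P(|z_i|\in Z,\ |z_j|\in Z)\le4e^{-d^2/(2-\varepsilon)}\le4e^{-d^2/2}p^{-4\tau}.$$

A pair $i\ne j$ contributes at most this probability plus $P_iP_j$ to the coupling bound. The terms with $i=j$ contribute $P_j^2$. All terms with $|R_{ij}|>p^{-\tau}$ therefore total $\preceq p^{12\zeta-2\tau}$.

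For the remaining $i$, the coupling moves $z_i$ by at most $9\ell p^{-\tau}$, except with probability $O(p^{-9})$. By (S5), the expected number of scores within this distance of a cell endpoint is $\preceq p^{12\zeta-\tau/2}$. These terms total $\preceq p^{24\zeta-\tau/2}$. Both totals tend to 0. ∎

**Lemma 3.** Let $\pi_j^{\mathbf t}$ equal $\pi_j$ for $j\in\mathbf t$ and $1-\pi_j$ otherwise. There are numbers $e_j\ge p^{-2}$, depending only on $(\theta,z)$, such that $\sum_je_j/\pi_j^{\mathbf t}\to0$ in probability. Moreover, with probability tending to 1, every matching pair $(\nu',z')$ satisfies

$$\Big|\frac{O_{\nu'}(|z'_j|)}{1+O_{\nu'}(|z'_j|)}-\pi_j\Big|\le e_j\quad\text{for all }j.$$

*Proof.* We work on $\Omega$, where $\pi_j^{\mathbf t}=1$ for scores outside $Z$. Adding $p^{-2}$ to the bounds found below is harmless.

*Scores below $Z$.* By (S2) and $f'(\ell)\preceq1$,

$$O_{\nu'}(|z'_j|)\preceq e^{-\varepsilon\ell(\ell-|z_j|)}/f_0(|z_j|).$$

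Take this bound as $e_j$. Its expected sum over the inactive scores below $Z$ is $\preceq p^{-2\varepsilon\zeta}$.

*Scores in $Z$.* By Lemma 1 and (S5), replacing $\nu'$ by $\nu_\theta$ changes the inclusion probability by $\preceq p^{15\zeta-c}+\delta$. The ratio $F(I)/F_0(I)$ lies between the values of $O_{\nu_\theta}$ at the ends of $I$. By (S1), the remaining error is $\preceq p^{-\tau/2}$. We may therefore take $e_j=K^Cp^{-50\zeta}$. This suffices, because

$$E\sum_{j:|z_j|\in Z}1/\pi_j^{\mathbf t}\le2\int_Z(f+f_0)\preceq p^{12\zeta}.$$

*Scores above $2\ell$.* Since $\nu'\ge H$ and $a\le2\ell$, the odds are at least $p^{3-o(1)}$. Take $e_j=p^{-2}$.

*Scores in $((1+\zeta)\ell,2\ell]$.* The expected number of active scores $y$ in this range with $f(y)<1/K$ is at most $\ell/K$, so we may assume $f(y)\ge1/K$. We claim that then $f'(y)\ge p^{-\zeta}f(y)$.

By (S3), there is a $C_1$ such that $f'(y)\ge f(y)/C$ whenever $f(y)\ge K^{C_1}$. Suppose instead that $1/K\le f(y)<K^{C_1}$, and put $x=\ell\sqrt{(C_1+2)\kappa}$. There are two cases.

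- If $y+x\le a$, then (S2) gives $f(y+x)\ge K^{C_1}$. Hence $f'(y+x)\ge1$, and (S1) gives $f'(y)\ge e^{-6\ell x}/2$.
- If $y+x>a$, then $f'(y)\ge f_H(y)\ge(2+\ell)^{-2}\phi(x+1)$.

In both cases $f'(y)\ge p^{-C\sqrt\kappa}$, which proves the claim for small $\kappa$.

We may thus take $e_j=Cp^\zeta f_0(|z_j|)/f(|z_j|)$. Its expected sum over the active scores above $Z$ is $O(p^{-\zeta})$. ∎

**Lemma 4.** Suppose that $\|Q-Q^\circ\|_{TV}\to0$ and $Q(\mathbf t)/Q^\circ(\mathbf t)\to1$ in probability. Then $Q$ satisfies (a), (b), and the conclusion of (c).

*Proof.* Put $q^\circ=\max_{\mathbf k}Q^\circ(\mathbf k)$ and

$$W=\sum_{\mathbf k\text{ before }\mathbf t}Q(\mathbf k)+VQ(\mathbf t),$$

$$W^\circ=Q^\circ\{\mathbf k:Q^\circ(\mathbf k)>Q^\circ(\mathbf t)\}+VQ^\circ\{\mathbf k:Q^\circ(\mathbf k)=Q^\circ(\mathbf t)\}.$$

For $\eta\in(0,1)$, let $\mathcal N_\eta$ be the set of $\mathbf k\ne\mathbf t$ with $|\log\{Q^\circ(\mathbf k)/Q^\circ(\mathbf t)\}|\le\eta$.

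On $\Omega$, the variables $W^\circ$, $q^\circ$, and $Q^\circ(\mathcal N_\eta)$ are functions of $V$ and the cell counts. By Lemma 2, we may compute their law from Poisson counts. In that model, given the cell totals, the points are independently active with probabilities $\pi_j$. Thus $Q^\circ$ is exactly the conditional law of the truth, and $W^\circ$ is uniform and independent of $q^\circ$. Also,

$$Eq^\circ=\exp\Big[-\sum_I\min\{F(I),F_0(I)\}\Big]=e^{-\lambda(\theta)}+o(1).$$

The first equality computes the probability that the modal rule makes no error. The second holds because $f/f_0$ crosses 1 in at most one cell, whose $F_0$-mass is $o(1)$.

Next we show that $EQ^\circ(\mathcal N_\eta)\le C\eta+o(1)$. Draw $\mathbf k$ from $Q^\circ$ in the Poisson model. Then $\log\{Q^\circ(\mathbf k)/Q^\circ(\mathbf t)\}$ is compound Poisson. Its jumps are $\pm\log\{F(I)/F_0(I)\}$, each with rate

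$$g_I=\frac{F(I)F_0(I)}{F(I)+F_0(I)}.$$

By (6), $\log(f/f_0)$ has slope at least $\ell$ on $Z$. The cells whose log odds lie in a given interval of length $2\eta$ therefore occupy length at most $(2\eta+o(1))/\ell$. By (S1), $g_I$ varies by a bounded factor over distances $3/\ell$, up to an additive $O(p^{-8}|I|)$. These cells consequently have total rate at most $(C\eta+o(1))\sum_Ig_I+p^{-7}$.

The event $\mathbf k\ne\mathbf t$ requires a jump, and has probability at most $\min(1,2\sum_Ig_I)$. Conditioning on the number of jumps and on all but one of them gives the stated bound.

Let $\mathcal B$ be the set of models for which $|\log(Q/Q^\circ)|>\eta/2$. Then $Q^\circ(\mathcal B)\le8\|Q-Q^\circ\|_{TV}/\eta$, and $\mathbf t\notin\mathcal B$ with probability tending to 1. In that event, models outside $\mathcal B\cup\mathcal N_\eta$ lie on the same side of $\mathbf t$ in both rankings. Hence

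$$|W-W^\circ|\le2\|Q-Q^\circ\|_{TV}+Q^\circ(\mathcal B)+2Q^\circ(\mathcal N_\eta).$$

Letting $\eta\downarrow0$ shows that $W-W^\circ\to0$ in probability. Clearly $\hat q-q^\circ\to0$ as well. Up to null sets, $\{\hat{\mathbf t}=\mathbf t\}=\{W<\hat q\}$ and $\{\mathbf t\in\mathcal C_x\}=\{W\le x\}$. All three conclusions follow. ∎

### S.4 Proof of Theorem 1

A *state* is a triple $(\nu,\sigma,\theta)$ with $\nu$ admissible. Together with $Y$, it determines the support $\mathbf t$ and the vectors $\xi=Y/\sigma-U\theta$ and $z=\theta+U^\top\xi$. It also determines the least squares fit $\hat\theta$ of $Y/\sigma$ on the columns in $\mathbf t$, padded with zeros, and the residual $r=Y/\sigma-U\hat\theta$.

Let $\Gamma=U^\top U-I$. Call the state *typical* if the following hold.

**(T1)** $|\mathbf t|\le2\bar s$, $\ \big|\|r\|^2-n\big|\le K^4\delta n$, $\ \|U^\top r\|_\infty\le K^4$, and $\|\Gamma(\hat\theta-\theta)\|_\infty\le K^4\delta$.

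**(T2)** At most $2K^3$ inactive $j$ have $|z_j|>\ell$, and at least one has $|z_j|\ge(1-2\kappa)\ell$.

**(T3)** At most $K^4\{1+f_\nu(\ell)\}$ active $j$ have $|z_j|\le\ell+2$, and
$$|N_k(z)-S_k(\nu)|\le K^4\Delta(S_k(\nu)),\qquad1\le k\le\ell^2+3.$$

**Lemma 5.** The state that generates $Y$ is typical with probability at least $1-e^{-K^2}$. This holds when the state is drawn from the prior, and also when $\theta\in\Theta(\alpha,\rho)$ is fixed and $\nu=\nu_\theta$.

*Proof.* We use polynomially many bounds, each of which fails with probability $O(e^{-K^3})$. Under the prior, $|\mathbf t|\le2\bar s$ follows from a binomial tail bound.

Given $\theta$, the variable $\|r\|^2$ is $\chi^2_{n-|\mathbf t|}$. The coordinates of $U^\top r$ and $\Gamma(\hat\theta-\theta)$ are centered normal, with variances at most 1 and $\delta^2/(1-\delta)$, respectively. This gives (T1).

Let $d=\lceil K^3\rceil$. A union bound over signed sums shows that $d$ inactive scores exceed $\ell$ with probability at most

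$$\frac{(2p)^d}{d!}\exp\Big\{-\frac{d\ell^2}{2(1+\delta)}\Big\}\le\frac{3^d}{d!}.$$

Next, compare the inactive scores with normal variables of common correlation $\delta$, using Slepian's inequality. The probability that all of them lie below $(1-2\kappa)\ell$ is at most

$$e^{-1/(2\delta)}+P\{N(0,1)\le(1-2\kappa)\ell+2\}^{p/2}\le2e^{-K^3}.$$

This gives (T2).

For (T3), write $U_{\mathbf t}^\top\xi=(U_{\mathbf t}^\top U_{\mathbf t})^{1/2}g$, where $g$ is standard normal given $\theta$. The coordinates of $U_{\mathbf t}^\top\xi-g$ have variance at most $\delta^2$, so we may assume they are bounded by $K^2\delta$. In both cases of the lemma, given $\nu$, a sum $\sum_j1\{j\in\mathbf t\}h(|\theta_j+g_j|)$ has independent terms and mean $\int hf_\nu$.

Apply Bernstein's inequality with $h=w_k$, and with the indicators of $[y_k-2/\ell,y_k+2/\ell]$ and $[0,\ell+3]$. Each sum is within $C(K^{3/2}\sqrt{\text{mean}}+K^3)$ of its mean. Now (T3) follows from (S1), (S2), (T2), and the Lipschitz bound on $w_k$. ∎

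**Lemma 6.** Let $(\nu,\sigma,\theta)$ and $(\nu',\sigma',\theta')$ be typical for the same $Y$, and let $D=|\mathbf t\triangle\mathbf t'|$. Then

$$D+f_{\nu'}(\ell)\preceq1+f_\nu(\ell),\qquad\|\bar z'-\bar z\|_\infty\preceq\delta(1+\sqrt D).$$

*Proof.* Put $\omega=\sigma/\sigma'$ and $d=\hat\theta'-\omega\hat\theta$, so that $Ud=\omega r-r'$. The vector $U^\top Ud$ vanishes on $\mathbf t\cap\mathbf t'$, and its other entries are at most $(1+\omega)K^4$ in absolute value. Condition A gives $\|d\|\preceq(1+\omega)\sqrt D$. Therefore

$$\big|\omega\|r\|-\|r'\|\big|\le\|Ud\|\preceq(1+\omega)\delta\sqrt n,$$

and (T1) gives $|\omega-1|\preceq\delta$.

We have $z'-\omega z=-\Gamma(\theta'-\omega\theta)$. By (T1), it follows that $|\bar z'_j-\bar z_j|\le|(\Gamma d)_j|+K^C\delta$. For any set $A$ of at most $\bar s$ indices,

$$\|(\Gamma d)_A\|\le\delta\|d\|\preceq\delta\sqrt D.$$

This proves the second claim. Since $K^C\delta^2D=o(\bar s)$, it also shows that the number $B$ of indices with $|\bar z'_j-\bar z_j|>1$ satisfies $B\preceq\delta^2D$.

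An index in $\mathbf t\setminus\mathbf t'$ has $|z_j|\le\ell+2$, or has $|z'_j|>\ell$, or is counted in $B$. By symmetry, (T2), and (T3),

$$D\preceq1+f_\nu(\ell)+f_{\nu'}(\ell)+B.$$

Take $k=\lceil3\ell\rceil$. By (S1), (S2), and (T3),

$$f_{\nu'}(\ell)\preceq1+N_k(z')\preceq1+\#\{j:\ell+1\le|z_j|\le\ell+5\}+B\preceq1+f_\nu(\ell)+B.$$

Thus $D+f_{\nu'}(\ell)\preceq1+f_\nu(\ell)+\delta^2D$, and the last term can be absorbed on the left. ∎

Let $\Pi$ be the joint law of the state and the data under the prior. The next lemma transfers rare events from $\Pi$ to the true sampling law, in the manner of Kleijn's (2021) remote contiguity. Its ingredients are related to the finite approximation of normal mixtures (Ghosal and van der Vaart 2001) and to comparisons of permuted and iid samples (Tang and Polyanskiy 2023; Han and Niles-Weed 2024).

**Lemma 7.** Under the assumptions of Theorem 1, every event $A$ concerning $(\mathbf t,Y)$ satisfies

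$$\bar P_\theta(A)\le e^{CK\ell^4}\,\Pi(A)+o(1).$$

*Proof.* Replace the true $\sigma$ by a draw from its prior restricted to $[\sigma,\sigma(1+p^{-C})]$. Since $n$ and $\|\theta\|_\infty$ are at most $p^{1/\varepsilon}$, this changes $\bar P_\theta$ by $o(1)$ in total variation when $C$ is large. The interval has prior probability at least $p^{-C'}$.

With prior probability at least $p^{-C'}$, independently of $G$, exactly $s$ coordinates are drawn from the component $mG$ and none from $H$. To see this, restrict $m$ to within $1/2$ of $s$. Condition the prior on these two events. The support and signs then have the same law as under $\bar P_\theta$. If $s=0$, we are done.

Under both laws, the data can be generated as

$$Y/\sigma=\sum_{j\in\mathbf t}\operatorname{sign}(\theta_j)v_jU_j+N\big(0,I-\tfrac12U_{\mathbf t}U_{\mathbf t}^\top\big),\qquad v_j=|\theta_j|+N(0,\tfrac12),$$

with independent errors. It remains to compare the two laws of $v\in\mathbb R^s$.

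Let $b_1,\dots,b_s$ be the true magnitudes. Let $\mathcal G$ consist of the points of $\mathbb Z/\ell$ within $2\ell$ of some $b_i$, so that $J=|\mathcal G|\le6K\ell^2$. Write $\phi_x$ for the $N(0,x)$ density and put $M_g(b)=\phi_{1/4}(g-b)/\ell$. Poisson summation gives, uniformly in $b$ and $y$,

$$\sum_{g\in\mathbb Z/\ell}M_g(b)\phi_{1/4}(y-g)=\{1+O(p^{-4})\}\,\phi_{1/2}(y-b).\tag{S6}$$

Up to $o(1)$ in total variation, the true $v$ is therefore obtained as follows. Draw independent letters $g_i\in\mathcal G$ with probabilities proportional to $M_g(b_i)$, shuffle them, and add $N(0,1/4)$ errors. Let $q$ be the average of the $s$ letter distributions. Then $q(g)\ge p^{-18}$ on $\mathcal G$.

Let $\tilde q$ be the empirical distribution of the letters. The probability of a shuffled sequence is at most the reciprocal of the number of its rearrangements. By the usual bound on the size of a type class, its likelihood ratio against $q^{\otimes s}$ is at most

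$$(s+1)^J\exp\Big\{s\sum_g\frac{(\tilde q(g)-q(g))^2}{q(g)}\Big\}.$$

The exponent has mean at most $J$. The ratio is thus at most $e^{CJ\ell^2}$ with probability tending to 1.

By Carathéodory's theorem, the average of the vectors $(M_g(b_i))_{g\in\mathcal G}$ is a convex combination of at most $J+1$ of them. In the stick-breaking construction of $G$ (Sethuraman 1994), the fractions are uniform and the atoms are drawn from $H$. Require the first fractions and atoms, at most $J+1$ of each, to be within $p^{-C}$ of those giving this combination. This event has probability at least $e^{-C'J\ell^2}$. For large $C$, it implies

$$\int M_g\,dG\ge(1-p^{-2})q(g)\quad\text{for all }g\in\mathcal G.$$

For such $G$, (S6) shows that the prior density of $v$ is at least $1-o(1)$ times the density obtained from iid letters with law $q$. Multiplying the factors proves the lemma. ∎

*Proof of Theorem 1.* Let $\mathcal F_j$ be generated by $Y$ and $\mathbf t\cap\{1,\dots,j\}$. By Lemma 5 and Markov's inequality,

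$$\Pi\Big\{\max_{0\le j\le p}\Pi(\text{not typical}\mid\mathcal F_j)>p^{-4}\Big\}\le(p+1)p^4e^{-K^2}.$$

Lemmas 5 and 7 now show that, with $\bar P_\theta$-probability tending to 1, the true state $(\nu_\theta,\sigma,\theta)$ is typical and the following holds.

**(∗)** For each $j=0,\dots,p$, a state $(\nu',\sigma',\theta')$ drawn from the posterior, conditioned on $\mathbf t'$ agreeing with $\mathbf t$ on $\{1,\dots,j\}$, is typical with probability at least $1-p^{-4}$.

The score $z'_j=U_j^\top(Y/\sigma'-\sum_{i\ne j}U_i\theta'_i)$ does not involve $\theta'_j$. By Bayes' theorem, the posterior odds of $j\in\mathbf t'$, given the rest of the state, are exactly $O_{\nu'}(|z'_j|)$. Let $\pi'_j$ be the corresponding probability.

By Lemma 6 with the roles exchanged, we can fix $C_0\ge40$ so that $f(\ell)>K^{C_0}$ forces $f'(\ell)\ge K^{40}$ in every typical state.

*Case 1: $f(\ell)\le K^{C_0}$.* By Lemma 6, (T3), (F1), and (F2), every typical posterior state matches $(\theta,z)$. Section S.3 applies with $R=U^\top U$, so Lemma 3 gives $|\pi'_j-\pi_j|\le e_j$ in each such state. Revealing the inclusion indicators one at a time and using Jensen's inequality, we find

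$$\|Q-Q^\circ\|_{TV}\le\sum_jE_\Pi\big(|\pi'_j-\pi_j|\ \big|\ Y\big)\le\sum_j(e_j+p^{-4})\to0 .$$

Similarly, $Q(\mathbf t)$ is a product of $p$ successive conditional probabilities. By (∗), the $j$th factor is within $2e_j$ of $\pi_j^{\mathbf t}$. Hence $Q(\mathbf t)/Q^\circ(\mathbf t)\to1$, and Lemma 4 gives (a), (b), and (c).

*Case 2: $f(\ell)>K^{C_0}$.* Put $y_-=(1-2\kappa)\ell-1/\ell$. By (S1), $f$ and every typical $f'$ exceed $K^{15}$ on $[y_-,\ell]$. Also, $2p\phi(y_-)=O(K^4)$ and $\int_{y_-}^\ell f_0\ge K^3$. Therefore $\lambda(\theta)>K$, so (c) makes no claim, and $O_{\nu'}(y_-)\ge K$ in every typical state.

For any model $\mathbf k$ and any $j\notin\mathbf k$,

$$Q(\mathbf k\cup\{j\})=E_\Pi\big[1\{\mathbf t'=\mathbf k\}\,O_{\nu'}(|z'_j|)\ \big|\ Y\big].$$

Summing over $j$ and using (T2) gives $1\ge K\{Q(\mathbf k)-p^{-4}\}$. Thus $\hat q\to0$.

Now take $\mathbf k=\mathbf t$ and an inactive $j$ with $|z_j|\ge(1-2\kappa)\ell$. A typical state with $\mathbf t'=\mathbf t$ has $D=0$, so $|z'_j|\ge y_-$ by Lemma 6. By (∗) with all $p$ indicators fixed,

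$$Q(\mathbf t\cup\{j\})\ge K(1-p^{-4})Q(\mathbf t)>Q(\mathbf t).$$

Hence $\hat{\mathbf t}\ne\mathbf t$ with probability tending to 1, and (a) and (b) follow. ∎

### S.5 Proof of Theorem 2

We show that a calibrated procedure must remain calibrated when one extra active variable is planted deep among the inactive scores. The procedure can neither notice nor find such a variable. Take $\sigma=1$.

*Step 1: A Poisson experiment.* Let $v=1/(1+\delta)$. When $|\mathbf t|\le\bar s$, we can generate the data as

$$Y=\sum_{j\in\mathbf t}\operatorname{sign}(\theta_j)\,x_jU_j+N(0,I-vU_{\mathbf t}U_{\mathbf t}^\top),\qquad x_j=|\theta_j|+N(0,v).$$

Define $\ell_0\sim\ell$ by $p\phi(\ell_0)=\ell$. Let $\mathcal W$ be the set of points $u_j=\ell(x_j-\ell_0)$, $j\in\mathbf t$. Under $\bar P_\theta$, the law of $(\mathbf t,Y)$ given $\mathcal W$ does not depend on $\theta$. Define

$$\Psi(\mathcal W)=E\big[\hat q-1\{\hat{\mathbf t}=\mathbf t\}\mid\mathcal W\big],$$

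and set $\Psi=0$ when $|\mathcal W|>\bar s$. Then $|\Psi|\le1$.

Take a Poisson number of effects of magnitude $\ell_0+v\gamma\ell$, with mean $m_\gamma=\ell/\phi_v(v\gamma\ell)=p^{\gamma^2+o(1)}$. They contribute to $\mathcal W$ a Poisson process with intensity

$$g_\gamma(u)=\exp\{\gamma u-u^2/(2v\ell^2)\}.$$

Fix $\omega>0$ and choose $\gamma_p$ so that $\omega m_{\gamma_p}=\bar s/2$. Then $\gamma_p\to\sqrt\alpha$. Let $P_0$ be the experiment with intensity $g_*=\omega g_{\gamma_p}$.

Fix $\gamma\in(\rho,\sqrt\alpha/2)$ and $x\in[0,1]$. Apart from the event $|\mathcal W|>\bar s$, whose probability tends to 0, the experiment with intensity $g_*+xg_\gamma$ is a mixture of the laws in the hypothesis. Hence $E_{g_*+xg_\gamma}\Psi\to0$.

*Step 2: Adding one point.* Put $d_p(u)=E_0\Psi(\mathcal W\cup\{u\})-E_0\Psi(\mathcal W)$, so that $|d_p|\le2$. For $h\in L^1(g_*)\cap L^2(g_*)$, the Mecke formula gives

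$$\int d_p\,h\,g_*=E_0\Big[\Psi\cdot\Big(\sum_{u\in\mathcal W}h(u)-\int hg_*\Big)\Big].$$

The centered sum has variance $\int h^2g_*$. By the Cauchy–Schwarz inequality, $\int d_p^2g_*\le1$.

Because $0<\gamma<\sqrt\alpha/2$, the two quantities

$$\int_{-\infty}^0g_\gamma\qquad\text{and}\qquad\chi=\int_0^\infty g_\gamma^2/g_*$$

are bounded in $p$, and their integrands have uniformly exponential tails. We claim that, uniformly in $p$,

$$E_{g_*+xg_\gamma}\Psi=E_0\Psi+x\int d_pg_\gamma+O(x^2).\tag{S7}$$

First add the part of $xg_\gamma$ on $u>0$. Let $L_x$ be the resulting likelihood ratio, and let $T$ be the centered sum above with $h=1\{u>0\}g_\gamma/g_*$. Then

$$E_0(L_x-1-xT)^2=e^{x^2\chi}-1-x^2\chi=O(x^4),$$

which gives the contribution of $u>0$ to (S7).

The part on $u<0$ has mass $O(x)$. It adds two or more points with probability $O(x^2)$, and one point with density $\{1+O(x)\}xg_\gamma$. The first change altered the law of the other points by only $O(x)$ in total variation. This proves (S7).

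Letting $p\to\infty$ and then $x\downarrow0$ in (S7) gives $\int d_pg_\gamma\to0$.

Let $d$ be any weak-$*$ subsequential limit of $d_p$ in $L^\infty$. The bounds $|d_p|\le2$ and $\int d_p^2g_*\le1$ control the left and right tails of $\int|d_p|g_\gamma$, respectively. Therefore

$$\int d(u)e^{\gamma u}\,du=0\qquad\text{for all }\gamma\in(\rho,\sqrt\alpha/2),$$

with absolute convergence. Uniqueness of the two-sided Laplace transform gives $d=0$.

Fix $M>1$, and let $P_M$ be $P_0$ with one extra point drawn uniformly from $[-M-1,-M]$. We have shown that $\int_{-M-1}^{-M}d_p\to0$. Consequently,

$$E_M\hat q-P_M(\hat{\mathbf t}=\mathbf t)\to0.\tag{S8}$$

*Step 3: The extra point is hidden.* Condition on the original coefficient vector $\theta^0$, with support $\mathbf t_0$, and put $\xi=Y-U\theta^0$. Under $P_0$, this vector is standard normal.

Under $P_M$, an index $j\notin\mathbf t_0$ is chosen uniformly, and only the component $U_j^\top\xi$ is changed. It becomes $\pm\{\ell_0+u/\ell+N(0,1-v)\}$. At a cost $o(1)$ in total variation, condition this normal error to be at most $1/\ell$ in absolute value.

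The new component then has density at most $\ell/2$. On its support, $\phi\ge(\ell/p)e^{M-1-o(1)}$. Its likelihood ratio $L$ against $\phi$ therefore satisfies $L\le2pe^{-M}$. The likelihood ratio of the data is

$$\frac1{p-|\mathbf t_0|}\sum_{j\notin\mathbf t_0}L(U_j^\top\xi).$$

Two distinct components have correlation at most $\delta$. On the support of $L$, their joint density is $1+O(\delta\ell^2)$ times the product of the marginals. The second moment of the likelihood ratio is thus at most $1+3e^{-M}+o(1)$, and so

$$|E_M\hat q-E_0\hat q|\le e^{-M/2}+o(1).$$

At most one $j$ satisfies $\hat{\mathbf t}=\mathbf t_0\cup\{j\}$. The bound on $L$ therefore also gives

$$P_M(\hat{\mathbf t}=\mathbf t)\le3e^{-M}+o(1).$$

Combine these bounds with (S8) and let $M\to\infty$. We obtain $E_0\hat q\to0$, and hence $P_0(\hat{\mathbf t}=\mathbf t)\to0$.

*Step 4: Fixing the model size.* The Poisson count concentrates around $\bar s/2$. We can therefore choose nonrandom $s\sim\bar s/2$ so that the vector with $s$ effects of magnitude $\ell_0+v\gamma_p\ell$ has $\bar P_\theta(\hat{\mathbf t}=\mathbf t)\to0$. By dominated convergence,

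$$\lambda(\theta)\to\int_{-\infty}^\infty\min\big(\omega e^{\sqrt\alpha\,u},\,2e^{-u}\big)\,du .$$

The limit is a positive constant times $\omega^{1/(1+\sqrt\alpha)}$, so it takes every value in $(0,\infty)$. A diagonal argument with $\omega\downarrow0$ gives $\lambda_0=0$. ∎

### S.6 Proof of Theorem 3

Let $z$ be the least squares estimates divided by their true standard errors. Then $z\sim N(\theta,R)$, where the eigenvalues of $R$ lie in $[\varepsilon,1/\varepsilon]$. Hence $|R_{ij}|\le1-\varepsilon$ for $i\ne j$, and $\sum_jR_{ij}^2\le\varepsilon^{-2}$. The conditions on $R$ in Section S.3 follow. Since $\hat\sigma/\sigma=1+O_P(p^{-1/2})$, we have $\|\bar z'-\bar z\|_\infty\preceq\delta$ with probability tending to 1.

By Schur's product inequality, each entrywise power of $R$ has norm at most $\|R\|$. Expanding in Hermite polynomials therefore gives

$$\operatorname{Var}\sum_jh_j(z_j)\le\varepsilon^{-1}\sum_j\operatorname{Var}h_j(z_j)\tag{S9}$$

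for all square integrable $h_j$.

The inactive variables contribute $O(1)$ to $EN_k(z)$. By Chebyshev's inequality and a union bound over the $O(\ell^2)$ values of $k$, the hypothesis of (F2) holds for $\nu_\theta$ with probability tending to 1.

Round the atoms of $\nu_\theta$ down to the grid in Step 2, delete those above $6\ell$, and add $H$. The resulting measure is feasible, and each $S_k$ changes by $O(1)$. By (F1) and (F2), the optimal value of the linear program is $\preceq1$, and $(\hat\nu,z')$ matches $(\theta,z)$.

Using (S3) with $k=3$, choose $C_0\ge40$ so that $f(\ell)>K^{C_0}$ implies $f_{\hat\nu}(\ell)\ge K^{40}$. If $f(\ell)\le K^{C_0}$, then Lemma 3 verifies the hypotheses of Lemma 4 for the product distribution $Q$, and we are done.

Otherwise, as in Case 2 of Section S.4, we have $\lambda(\theta)>K$ and $O_{\hat\nu}(y_-)\ge K$. Since $O_{\hat\nu}(0)<1$, the odds equal 1 at some $y_*\in(0,y_-)$.

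By (S9) and a union bound over a grid, with probability tending to 1 every interval of length $1/\ell$ in $[0,y_-+2/\ell]$ contains at least $K$ inactive scores. By (S1), those in $[y_*+1/\ell,y_*+2/\ell]$ receive odds in $(1,C)$. They all belong to $\hat{\mathbf t}$, so $\hat{\mathbf t}\ne\mathbf t$. Moreover, $\hat q\le\{C/(1+C)\}^K\to0$. This proves (a) and (b), and (c) makes no claim in this case. ∎
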